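# Uncomputable Thresholds in Bayes-Matched General-Core Multilinear AMP

Claude

*Autonomous unpublished manuscript*

## Abstract

State evolution (SE) reduces approximate message passing (AMP) to a finite-dimensional recursion whose long-time behavior determines recovery thresholds. A recent theorem establishes SE at fixed horizons for multilinear AMP with a general core and leaves the long-time behavior open. We show that no algorithm predicts this behavior in general, even with Gaussian factors and exact Bayes matching. We keep the setting of that theorem: order at least three, synchronous updates, row maps that do not read earlier fields or the initialization, and the ambient limit taken first. Each core and matched initialization then has a single threshold signal-to-noise ratio. Below it, the iterates lose the signal under every admissible choice of row maps. Above it, the Bayes map retains the signal. We prove that the finite thresholds of rational instances are exactly the positive left-computably enumerable reals, which include Chaitin's constant. For one fixed core and noise level, it is undecidable whether a given factor column is ever estimated accurately. Both constructions use rank-one initial overlaps. At order three, approximating the threshold is PSPACE-hard from isotropic initializations, and also on instances that tolerate perturbations of inverse-polynomial size. Every $2\times2\times2$ core with negative hyperdeterminant already has chaotic SE trajectories at low noise.

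## 1 Introduction

A low-rank tensor model assigns a factor matrix to each mode of a data array and couples the factor columns through a core. A diagonal core links only columns with the same index. A general core lets knowledge of some columns become knowledge of others, so the information held by an iterative estimator can move among the latent channels.

AMP makes this motion explicit, because in high dimensions its overlaps with the planted factors obey a deterministic SE recursion. In the classical one-channel model, the recursion is an increasing scalar map. Its trajectories converge, and the recovery threshold follows from a fixed-point equation (Montanari & Richard, 2014).

Anonymous (2026) proves SE for general cores at every fixed horizon and lists long-time stability and monotone improvement as open. The most favorable case for such an extension has Gaussian factors and exact Bayes matching. There the denoiser is linear, and SE is an explicit, order-preserving rational map. We determine which thresholds this map can have. The answer rules out any effective long-time criterion that covers all cores.

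**Key idea.** All mode contractions are gradients of one multilinear form, which appears to constrain the dynamics. From order $N=3$ on, doubling the channels removes this constraint. For any $(N-1)$-linear map $\mathcal B$ from a vector space to itself, there is a core whose Bayes-matched SE at signal-to-noise ratio $\lambda$ has overlaps $v_tv_t^\top/\gamma_t$, placed alternately in the two halves of the channels, with

$$v_{t+1}=\mathcal B(v_t,\dots,v_t),\qquad \gamma_{t+1}=\gamma_t^{N-1}/\lambda+\|v_{t+1}\|^2.\tag{1}$$

The first recursion does not depend on $\lambda$ and can carry a computation. The second converts the largest sustained value of $\|v_t\|$ into a threshold.

**Contributions.**

- **Characterization of thresholds.** For each $N\ge3$, the finite thresholds of rational cores and matched rational initializations are exactly the positive left-computably enumerable reals. Rescalings of one core, with rank-one initial overlaps, attain all of them (Theorem 4.2).
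- **Undecidable recovery.** For a fixed core and noise level, the best error on a designated column, over all admissible row maps and horizons, cannot be approximated by an algorithm. The input is a rank-one initial overlap (Theorem 4.3).
- **Robust hardness and small examples.** For $N=3$, PSPACE-hardness holds on open sets of instances and from isotropic initializations (Theorem 4.4). A standard Gaussian $2\times2\times2$ core has chaotic low-noise trajectories with probability at least $1-\pi/4$ (Section 6).

**Proof overview.** We simulate a counter machine by a polynomial map with a bounded orbit. We then lift the orbit to vectors $v_t$ whose norms stay below, and repeatedly approach, a level determined by the machine's output. Section 4.3 describes the steps.

The results concern the synchronous recursion of Section 3, with the ambient limit taken before the horizon grows. Section 7 discusses these restrictions.

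## 2 Related Work

**Tensor AMP and its thresholds.** Montanari & Richard (2014) put side information into the initial condition of one-channel tensor AMP and find exactly how much is needed. Kadmon & Ganguli (2018) study asymmetric diagonal-core models by dynamic mean-field theory. Rossetti & Reeves (2023) analyze fixed points of matrix-valued Bayes SE for pairwise observations. The closest work is Anonymous (2026), which supplies our algorithm, its fixed-horizon limit, and the Gaussian recursion (5). Table 1 shows how the general core changes the possible thresholds.

Table 1: Finite thresholds for rational data.

| Setting | Threshold | Reference |
|---|---|---|
| Symmetric model, one channel | explicit | Montanari & Richard (2014) |
| Order two, any core | algebraic | Proposition 5.2 |
| Any core, started at the planted factors | algebraic | Proposition 5.2 |
| Diagonal core and diagonal initial overlaps | computable | Proposition 5.2 |
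| General core, order at least three | any positive left-c.e. real | Theorem 4.2 |

**Long horizons and non-convergence.** Li & Wei (2022) and Reeves (2025) study how long finite matrix AMP follows its SE. Caltagirone et al. (2014) and Schülke (2016) attribute non-convergence of Bayesian AMP to departures from the Bayes-matched (Nishimori) manifold. Our trajectories are exact SE trajectories that remain on this manifold. We know of no earlier undecidability or chaos theorem for such trajectories.

**Computation in dynamical systems.** Moore (1990) simulates Turing machines by finite-dimensional dynamics. Our simulator borrows the alternating update of two copies of the state from Branicky (1995), and error correction by smooth rounding from Graça et al. (2008). Cardona et al. (2022) obtain universal polynomial flows on spheres. For iterated algebraic maps, undecidability results appear in Bell (2026) and in *Positivity is undecidable for polynomial maps* (2026), which stores counters in the lengths of growing integers. We need a bounded orbit with a recurrence property and one-sided control of its output, and we construct it directly. Purcell et al. (2024) place a phase transition of a quantum lattice Hamiltonian at Chaitin's constant. Theorem 4.2 obtains this phenomenon for a monotone rational recursion in finitely many variables.

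## 3 Asymmetric Multilinear AMP

### 3.1 Gaussian multilinear model

Fix an order $N\ge3$, a nonzero core $\mathcal C\in\mathbb R^{P_1\times\cdots\times P_N}$, and $\lambda>0$. All modes have ambient dimension $I$. The observation is

$$\mathcal Y_{\boldsymbol i}=\sum_{\boldsymbol p}\mathcal C_{\boldsymbol p}\prod_{n=1}^N[\mathbf A_n]_{i_np_n}+\sqrt{I^{N-1}/\lambda}\;\mathcal G_{\boldsymbol i},$$

where the entries of $\mathbf A_n\in\mathbb R^{I\times P_n}$ and $\mathcal G$ are independent standard Gaussians. This is the model of Anonymous (2026) with $\nu=1/\lambda$. Writing $\mathbf C_{(n)}$ for the mode-$n$ unfolding, the covariance map is

$$\mathcal K_n(\mathbf H)=\lambda\,\mathbf C_{(n)}\Big(\bigotimes_{m\ne n}\mathbf H_m\Big)\mathbf C_{(n)}^\top .$$

Let $\mathcal Q$ be the set of tuples $\mathbf Q=(\mathbf Q_n)_n$ with $0\preceq\mathbf Q_n\preceq\mathrm{Id}$, and put $\|\mathbf Q\|=\max_n\|\mathbf Q_n\|_{\rm op}$. The matched initialization with overlap $\mathbf Q^0\in\mathcal Q$ is

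$$\mathbf X_n^0=\mathbf A_n\mathbf Q_n^0+\mathbf Z_n\big(\mathbf Q_n^0-(\mathbf Q_n^0)^2\big)^{1/2},\tag{2}$$

with independent standard Gaussian $\mathbf Z_n$. An *instance* is a pair $(\mathcal C,\mathbf Q^0)$. It is *rational* if all its entries are rational.

### 3.2 Finite-system recursion and its limit

With $\mathbf Q_{m,I}^{s,t}=I^{-1}(\mathbf X_m^s)^\top\mathbf X_m^t$, AMP computes

$$\mathbf B_n^t=\frac{\lambda}{I^{N-1}}\mathbf Y_{(n)}\Big(\bigotimes_{m\ne n}\mathbf X_m^t\Big)\mathbf C_{(n)}^\top-\mathbf X_n^{t-1}\mathbf\Omega_n^t,\qquad \mathbf X_n^{t+1}=f_{n,t}\big(\mathbf B_n^t,\mathcal K_n(\mathbf Q_I^{t,t})\big).\tag{3}$$

The Onsager term is absent at $t=0$. Afterwards $\mathbf\Omega_n^t=\sum_{m\ne n}D_m\mathcal K_n(\mathbf Q_I^{t-1,t})[\overline{\mathbf J}_m^t]$, where $\overline{\mathbf J}_m^t$ is the row average of the Jacobian of the preceding denoiser. The maps $f_{n,t}$ act on rows. We call them *admissible* if they satisfy the smoothness and Lipschitz conditions of Anonymous (2026, Assumption 4.2).

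We use the following consequence of Theorem 4.3 of that paper. For admissible maps and fixed $t$, the empirical second moments of the rows of $(\mathbf A_n,\mathbf X_n^t)$ converge in probability, as $I\to\infty$, to those of a pair $(\boldsymbol a_n,\boldsymbol x_n^t)$. The pair at $t=0$ is given by (2), and

$$\boldsymbol x_n^{t+1}=f_{n,t}\big(\boldsymbol a_n\mathcal K_n(\mathbf M^t)+\boldsymbol u_n^t,\ \mathcal K_n(\mathbf S^t)\big),\qquad \boldsymbol u_n^t\sim\mathcal N\big(0,\mathcal K_n(\mathbf S^t)\big).\tag{4}$$

Here $\boldsymbol u_n^t$ is independent of $\boldsymbol a_n$, $\mathbf M_n^t=\mathbb E[\boldsymbol a_n^\top\boldsymbol x_n^t]$, and $\mathbf S_n^t=\mathbb E[(\boldsymbol x_n^t)^\top\boldsymbol x_n^t]$. In particular, $I^{-1}(\mathbf X_n^t-\mathbf A_n)^\top(\mathbf X_n^t-\mathbf A_n)$ has a limit $\mathbf E_n^t$. Its diagonal lists the mean-squared errors of the columns. The zero estimator has error matrix $\mathrm{Id}$.

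## 4 State Evolution and Its Threshold

### 4.1 The population map

The Bayes map $f(\boldsymbol b,\mathbf K)=\boldsymbol b(\mathrm{Id}+\mathbf K)^{-1}$ is admissible. It gives $\mathbf M^t=\mathbf S^t=\mathbf Q^t$, where

$$\mathbf Q^{t+1}=\Phi_\lambda(\mathbf Q^t),\qquad \Phi_\lambda(\mathbf Q)_n=\varphi(\mathcal K_n(\mathbf Q)),\qquad \varphi(\mathbf K)=\mathrm{Id}-(\mathrm{Id}+\mathbf K)^{-1}\tag{5}$$

(Anonymous, 2026, Appendix G.3). We say that SE *collapses* if $\mathbf Q^t\to0$, and define

$$\lambda_c(\mathcal C,\mathbf Q^0)=\sup\{\lambda>0:\mathbf Q^t\to0\}.$$

This number is a threshold for the whole class (3).

**Proposition 4.1 (A common threshold).** *Fix an instance of order $N\ge3$.*

1. *Every admissible recursion has $\mathbf E_n^t\succeq\mathrm{Id}-\mathbf Q_n^t$, with equality for the Bayes map.*
2. *We have $\lambda_c>0$, and SE collapses for $\lambda<\lambda_c$. For $\lambda\ge\lambda_c$, every $t$ satisfies*
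$$\|\mathbf Q^t\|\ge(\lambda\|\mathcal C\|_F^2)^{-1/(N-2)}.\tag{6}$$
3. *If the instance is rational and $\lambda_c$ is finite, then $\lambda_c$ is left-c.e.*

A real number is *left-computably enumerable* (left-c.e.) if it is the supremum of a computable sequence of rationals. Chaitin's halting probability is left-c.e. and not computable (Chaitin, 1975).

### 4.2 Uncomputability and hardness

Part 3 is the only restriction on a positive finite threshold. For a program $e$, let $\omega_e$ be the supremum of the dyadic rationals in $[0,1]$ that it prints, with $\omega_e=0$ if there are none. These numbers are exactly the left-c.e. reals in $[0,1]$. Put $\kappa_N=(N-1)^{N-1}/(N-2)^{N-2}$.

**Theorem 4.2 (Characterization of thresholds).** *For each $N\ge3$, there are a rational core $\mathcal C_\star$ and an algorithm that maps each program $e$ to a rational rank-one orthogonal projector $\mathbf V_e$ with the following property. For every $q\in[1/5,1]$, the initial overlaps $\mathbf Q_n^0=q\mathbf V_e$ give*

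$$\lambda_c=\kappa_N\big(2+2(2+\omega_e)^2\big)^{N-2}.\tag{7}$$

*Consequently, the finite thresholds of rational instances of order $N$ are exactly the positive left-c.e. reals.*

At order three, one core thus attains every left-c.e. threshold in $[40,80]$. A rational multiple of it, with a suitable rational initialization, has threshold exactly equal to Chaitin's constant.

The obstruction remains when AMP may be stopped at its best iteration.

**Theorem 4.3 (Undecidable recovery).** *Fix $N\ge3$ and $\varepsilon\in(0,1/2)$. There are a rational core, a rational $\lambda$, a channel $p$, and an algorithm that maps each program $e$ to rational rank-one initial overlaps such that, in every mode $n$:*

1. *If $\omega_e>0$, the Bayes map has $\mathbf E_n^t[p,p]\le\varepsilon$ for some $t$.*
2. *If $\omega_e=0$, every admissible recursion has $\mathbf E_n^t[p,p]\ge1-\varepsilon$ for all $t$.*

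*No algorithm distinguishes these two cases.*

These constructions rely on exact initial data. The next one tolerates errors and permits positive-definite initial overlaps.

**Theorem 4.4 (Robust hardness).** *Let $N=3$, and fix an integer $\Lambda\ge8$. For symmetric cores with entries in $\{0,1\}$ and $P$ channels per mode, where $P$ is part of the input, it is PSPACE-hard to distinguish $\lambda_c\le8$ from $\lambda_c>\Lambda$. This holds under either of the following restrictions.*

1. *The initial overlaps are rational, and the same alternative holds for every instance $(\mathcal C',\mathbf Q')$ with $\|\mathcal C'-\mathcal C\|_F$ and $\|\mathbf Q'-\mathbf Q^0\|$ at most $(\Lambda P)^{-62}$.*
2. *The initial overlaps are $\mathbf Q_n^0=q\,\mathrm{Id}$, where the rational $q\in(0,1)$ is part of the input.*

The second restriction is the side-channel initialization in equation (168) of Anonymous (2026).

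### 4.3 Proof architecture

Appendix A proves Proposition 4.1. Appendix B constructs the core behind (1). It also shows that $\lambda_c=\kappa_NR^{N-2}$ when $\|v_t\|^2$ stays in $[1,R]$ and remains near $R$ for arbitrarily long periods.

Arranging this for an uncomputable $R$ is the main task. A polynomial cannot test our encoded counters for zero exactly, and an overshoot of $R$ could move the threshold. Appendix C uses a clock that slows down geometrically, leaving enough time to round each test with rapidly vanishing error. The simulated output approaches its limit from below, while the other coordinates repeatedly return near a rational fixed point. Appendix D adds one coordinate that compensates for their contribution to the norm.

Appendix E uses a separate construction, in which each wire of a monotone circuit is represented by channels with large or small overlap. Errors can propagate linearly for only two steps through a copying stage before they are squared.

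## 5 Consequences for Long-Time Analysis

### 5.1 No computable horizon

**Corollary 5.1.** *Take $N=3$, the core $\mathcal C_\star$, and $\lambda=60$. Given rational rank-one initial overlaps, it is undecidable whether SE collapses. Among collapsing instances, no computable function of the initial overlaps bounds the first time at which (6) fails.*

*Proof.* Let $e$ simulate a given computation and print $1$ if it halts. By (7), the threshold is $80$ if the computation halts and $40$ otherwise. A computable time bound would let us decide between these cases by iterating (5). ∎

### 5.2 Cases with computable thresholds

The following elementary cases identify what the construction needs. Recursion (5) and the definition of $\lambda_c$ also make sense for $N=2$.

**Proposition 5.2.** *Let a rational instance have finite threshold. The threshold is algebraic if $N=2$ or if $\mathbf Q_n^0=\mathrm{Id}$ for all $n$. It is computable if $\mathcal C_{\boldsymbol p}=\mathbf 1\{p_1=\dots=p_N\}$ and all $\mathbf Q_n^0$ are diagonal.*

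## 6 An Explicit Two-Channel Example

The core $\mathcal C_\star$ is large, but irregular dynamics need only two channels. Identify $\mathbb R^2$ with $\mathbb C$ and consider the trilinear form $\operatorname{Re}(v_1v_2v_3)$. Its nonzero entries are

$$\mathcal C_{111}=1,\qquad \mathcal C_{122}=\mathcal C_{212}=\mathcal C_{221}=-1.$$

Contracting two modes gives $\overline{v_2v_3}$. Start every mode at $q_0v_0v_0^\top$ with $v_0=(\cos\theta,\sin\theta)^\top$. The overlap at time $t$ has direction angle $(-2)^t\theta$ and trace $q_t$, where $q_{t+1}=\lambda q_t^2/(1+\lambda q_t^2)$. If $\lambda\ge4$ and $q_0\ge1/2$, then $q_t\ge1/2$ for all $t$. The share $s_t=\mathbf Q_n^t[2,2]/q_t=\sin^2(2^t\theta)$ of the second channel follows the logistic map:

$$s_{t+1}=4s_t(1-s_t).$$

Chaos persists on an open set of cores. A real $2\times2\times2$ core with negative Cayley hyperdeterminant has the form $\operatorname{Re}(L_1v_1\cdot L_2v_2\cdot L_3v_3)$ with invertible real matrices $L_n$ (de Silva & Lim, 2008). A core with independent standard Gaussian entries is of this type with probability $1-\pi/4$ (Bergqvist, 2013).

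**Proposition 6.1.** *For every such core and all sufficiently large $\lambda$, there is a compact set $\mathcal X\subset\mathcal Q$ of rank-one tuples with $\Phi_\lambda(\mathcal X)\subset\mathcal X$, and a continuous surjection $H:\mathcal X\to\mathbb R/\pi\mathbb Z$ with $H\circ\Phi_\lambda=-2H$. Hence $\Phi_\lambda$ has topological entropy at least $\log2$.*

Appendix F proves Propositions 5.2 and 6.1.

## 7 Conclusion and Limitations

For rational Gaussian instances, running SE for longer and longer certifies better and better lower bounds on the threshold. Theorem 4.2 shows that, for general cores, no algorithm supplies matching upper bounds. The fixed-horizon theorem therefore has no effective long-time counterpart of the same generality.

These are lower bounds on predicting the iterates of (3). They do not assert that the estimation problem is hard, and they do not cover damping, sequential updates, or readouts of the whole history. They also do not cover denoisers that retain the initialization as side information, for which Bayes SE is increasing and converges. We have not minimized the channel dimension of $\mathcal C_\star$. Whether a positive-definite initial overlap can have an uncomputable threshold remains open.

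## A The Common Threshold

We prove Proposition 4.1. Kronecker products preserve the positive-semidefinite order on positive-semidefinite matrices, and so does $\varphi$. Hence $\Phi_\lambda(\mathbf Q)$ increases with both $\mathbf Q$ and $\lambda$.

**Part 1.** The argument is a data-processing comparison, in the spirit of Celentano et al. (2020). We show by induction that every recursion (4) satisfies

$$\begin{pmatrix}\mathbf Q_n^t&\mathbf M_n^t\\(\mathbf M_n^t)^\top&\mathbf S_n^t\end{pmatrix}\succeq0.\tag{8}$$

At $t=0$ the four blocks are equal. Assume (8) at time $t$. Take the Kronecker product over $m\ne n$, keep the principal submatrix in which all factors use the same block, and conjugate both blocks by $\sqrt\lambda\,\mathbf C_{(n)}$. With $\mathbf\Theta=\mathcal K_n(\mathbf M^t)$ and $\mathbf K=\mathcal K_n(\mathbf S^t)$, this gives

$$\begin{pmatrix}\mathcal K_n(\mathbf Q^t)&\mathbf\Theta\\ \mathbf\Theta^\top&\mathbf K\end{pmatrix}\succeq0.$$

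The rows of $\mathbf\Theta$ therefore lie in the range of $\mathbf K$, and $\mathbf\Theta\mathbf K^\dagger\mathbf\Theta^\top\preceq\mathcal K_n(\mathbf Q^t)$. The posterior mean $\widehat{\boldsymbol a}$ of $\boldsymbol a_n$ given $\boldsymbol a_n\mathbf\Theta+\boldsymbol u_n^t$ has second moment $\varphi(\mathbf\Theta\mathbf K^\dagger\mathbf\Theta^\top)\preceq\mathbf Q_n^{t+1}$. The tower property gives $\mathbb E[\widehat{\boldsymbol a}^\top\boldsymbol x_n^{t+1}]=\mathbf M_n^{t+1}$. The Gram matrix of $(\widehat{\boldsymbol a},\boldsymbol x_n^{t+1})$ now yields (8) at time $t+1$.

Finally, (8) implies $\mathbf E_n^t=\mathrm{Id}-\mathbf M_n^t-(\mathbf M_n^t)^\top+\mathbf S_n^t\succeq\mathrm{Id}-\mathbf Q_n^t$.

**Parts 2 and 3.** Since $\varphi(\mathbf K)\preceq\mathbf K$, we have $\|\Phi_\lambda(\mathbf Q)\|\le\lambda\|\mathcal C\|_F^2\|\mathbf Q\|^{N-1}$. This is the present form of Corollary G.3 of Anonymous (2026). It shows that SE collapses exactly when

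$$\lambda\|\mathcal C\|_F^2\|\mathbf Q^t\|^{N-2}<1\quad\text{for some }t.$$

The set of collapsing $\lambda$ is thus open and contains all small $\lambda$. It is downward closed by monotonicity, so it equals $(0,\lambda_c)$. For a rational instance and rational $\lambda$, the inequality is decidable for each $t$. Enumerating the pairs $(\lambda,t)$ lists all rationals in $(0,\lambda_c)$. ∎

## B Embedding Multilinear Dynamics in a Core

We identify a core with its multilinear form. Then $\mathbf C_{(n)}\bigotimes_{m\ne n}v_m$ is the gradient of the form in $v_n$. For $v\in\mathbb R^D\oplus\mathbb R^D$, write $v^{[0]},v^{[1]}$ for its halves. Let $\iota_t$ embed $\mathbb R^D$ as the half with index $t\bmod2$.

**Lemma B.1 (Two-phase core).** *Let $N\ge3$ and let $\mathcal B:(\mathbb R^D)^{N-1}\to\mathbb R^D$ be multilinear. Define*

$$\mathcal C(v_1,\dots,v_N)=\sum_{n=1}^N\sum_{j=0}^1\Big\langle v_n^{[1-j]},\ \mathcal B\big((v_m^{[j]})_{m\ne n}\big)\Big\rangle .$$

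*Suppose $\mathbf Q_n^0=(\iota_0v_0)(\iota_0v_0)^\top/\gamma_0$ in every mode, where $\gamma_0\ge\|v_0\|^2>0$. Then $\mathbf Q_n^t=(\iota_tv_t)(\iota_tv_t)^\top/\gamma_t$, with $(v_t,\gamma_t)$ given by (1).*

*Proof.* Put $\iota_tv_t$ in every argument except the $n$th. A summand indexed by $n'\ne n$ reads opposite halves of argument $n'$ and of any third argument $m\notin\{n,n'\}$. Such an $m$ exists because $N\ge3$, so this summand vanishes. Of the two summands indexed by $n$, only $j\equiv t \pmod 2$ remains. The contraction is therefore $\iota_{t+1}v_{t+1}$, and

$$\mathcal K_n(\mathbf Q^t)=\lambda\gamma_t^{-(N-1)}(\iota_{t+1}v_{t+1})(\iota_{t+1}v_{t+1})^\top.$$

Now use $\varphi(c\,vv^\top)=vv^\top/(c^{-1}+\|v\|^2)$. ∎

**Lemma B.2 (From norms to thresholds).** *In Lemma B.1, suppose that $\gamma_0\le R$ and $1\le\|v_t\|^2\le R$ for all $t$. Suppose also that, for each $\delta>0$, we have $\|v_t\|^2\ge R-\delta$ on arbitrarily long runs of consecutive times. Then $\lambda_c=\kappa_NR^{N-2}$.*

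*Proof.* On $\gamma>0$, the function $(\gamma-R)/\gamma^{N-1}$ has maximum $1/(\kappa_NR^{N-2})$, attained at $\gamma_*=R(N-1)/(N-2)$.

If $\lambda\ge\kappa_NR^{N-2}$, then $\gamma_*^{N-1}/\lambda+R\le\gamma_*$. Induction gives $\gamma_t\le\gamma_*$, so $\|\mathbf Q^t\|\ge1/\gamma_*$.

If $\lambda<\kappa_NR^{N-2}$, then $\gamma^{N-1}/\lambda+R-\gamma$ has a positive minimum $2\delta$ on $[0,\infty)$. During a run, $\gamma_t$ increases by at least $\delta$ per step. Hence $\gamma_t$ is unbounded. Since $\|\mathbf Q^t\|\le R/\gamma_t$, inequality (6) fails and SE collapses. ∎

## C A Bounded Polynomial Simulator

**Proposition C.1.** *There are rational polynomial maps $F:\mathbb R^d\to\mathbb R^d$, $F_1:\mathbb R^d\to\mathbb R^{2\times2}$ and $F_0:\mathbb R^d\to\mathbb R^2$, all vanishing at the origin, and a constant $Z$, with the following property. From a program $e$ and a rational $\varsigma>0$, one can compute a rational $z_0$ such that the orbit*

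$$z_{t+1}=F(z_t),\qquad w_{t+1}=w_t+F_1(z_t)w_t+F_0(z_t),\qquad w_0=0$$

*satisfies the following, where $W=2+\omega_e$.*

1. *For all $t$, $\|z_t\|\le Z$ and $w_t\in[0,W]^2$.*
2. *Along a subsequence, $z_t\to0$ and $w_t\to(W,W)$.*
3. *The first coordinate of $z_t$ lies in $[0,1]$. It never exceeds $\varsigma$ if $\omega_e=0$, and it exceeds $1/3$ at some time if $\omega_e>0$.*

In the rest of this appendix, distances between vectors use the maximum norm.

### C.1 The machine and its code

Let $r(e,j)$ be the largest dyadic in $[0,1]$ printed by $e$ within $j$ steps, or $0$ if there is none. Then $r(e,j)\uparrow\omega_e$. Fix a computable pairing with $\langle e,j\rangle\ge j$.

A counter machine has finitely many control states and nonnegative integer counters. Each step depends on the control state and on which counters are zero, and changes each counter by at most one. Such machines compute every computable function (Minsky, 1967). We add a real output register $o$, initially zero, that the machine never reads.

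Fix one machine that works in rounds $j=1,2,\dots$. Round $j$ begins in a fixed control state, with first counter $\langle e,j\rangle$ and all other counters zero. It proceeds as follows.

1. Its first step sets $o\leftarrow0$.
2. It computes $r(e,j)$, and visits a designated *alarm* state exactly when $r(e,j)>0$.
3. It writes the dyadic $(r(e,j)+1-2^{-j})/2$ into $o$, least significant digit first, using $o\leftarrow o/2$ and $o\leftarrow(1+o)/2$.
4. It sets the first counter to $\langle e,j+1\rangle$, clears the others, and sets $o\leftarrow1+2o$.
5. It takes two idle steps through fixed control states.

The round ends with $o=2+r(e,j)-2^{-j}$. All values of $o$ produced during the round lie in $[0,W-2^{-j}]$.

The *code* $\bar y$ of a configuration has three kinds of coordinates. A control state is coded by $1/2$ if it is current and by $0$ otherwise. A counter with value $c$ is coded by $8^{-c}/2$. The last coordinate is $o$. Each non-output coordinate either equals $1/2$ or lies in $[0,1/16]$, and its *flag* is $\beta_i=\mathbf 1\{\bar y_i=1/2\}$.

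The flags determine the next instruction, so a machine step has the form $\bar y\mapsto U(\bar y,\beta)$, where

$$U(x,b)_i=D_i(b)\,x_i+d_i(b).$$

For control coordinates and counters currently at zero, take $D_i=0$. For positive counters, take $d_i=0$ and $D_i\in\{1/8,1,8\}$. For the output, take the coefficients of its instruction. Set $D_i=d_i=0$ on invalid flag patterns and extend multi-affinely to the unit cube. Then $U$ is a rational polynomial map, with $0\le D_i\le8$ and $0\le d_i\le1$ on the cube.

### C.2 A slowing clock

Start from $u_0=g_0=h_0=1/2$ and $\zeta_0=1\in\mathbb C$, and iterate

$$u'=u-u^2,\qquad \zeta'=\zeta\Big(1+\frac{\mathrm iu}{100}\Big)\frac{3-|\zeta|^2}{2},$$

$$g'=g+\frac{2\operatorname{Re}\zeta-1}{8}\,g(1-g),\qquad h'=h+\frac{-2\operatorname{Re}\zeta-1}{8}\,h(1-h).$$

**Lemma C.2.** *This orbit is bounded, with $g_t,h_t\in(0,1)$. There are computable times $t_i\ge1$ with $t_{i+1}>2t_i$ such that, for every $k\ge0$:*

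1. *$h_t\le \exp(-t/20)$ on $[t_{4k},2t_{4k+2}]$, and $1-g_t\le \exp(-t/20)$ at $t=t_{4k+1}$.*
2. *$g_t\le \exp(-t/20)$ on $[t_{4k+2},t_{4k+4}]$, and $1-h_t\le \exp(-t/20)$ at $t=t_{4k+3}$.*

*Moreover, $(u,\zeta,g,h)\to(0,-\mathrm i,0,0)$ along the times $t_{4k}$.*

*Proof.* The identity $1/u_{t+1}=1/u_t+1/(1-u_t)$ gives $t+2\le1/u_t\le2t+2$. Put $\varrho_t=\big||\zeta_t|-1\big|$. From $\rho(3-\rho^2)/2=1-(\rho-1)^2(\rho+2)/2$ we obtain $\varrho_{t+1}\le2\varrho_t^2+10^{-4}u_t^2$ whenever $\varrho_t\le1/10$. Hence $\varrho_t\le10^{-4}$ and $\varrho_t\to0$.

The argument $\theta_t$ of $\zeta_t$, with $\theta_0=0$, has increments $\arctan(u_t/100)\le1/(100(t+2))$ and tends to infinity. Consequently,

$$\theta_{2t}-\theta_t\le\frac1{100},\qquad \sum_{s<t}(\theta_t-\theta_s)=\sum_{s<t}(s+1)(\theta_{s+1}-\theta_s)\le\frac t{100}.\tag{9}$$

Let $c_s=(2\operatorname{Re}\zeta_s-1)/8$, so $|c_s|\le1/2$. One step multiplies $g$ by $1-c_sg+c_s$ and $1-g$ by $1-c_sg$. Both factors lie in $[1/2,3/2]$. By the mean value theorem,

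$$\log\frac{g_t}{1-g_t}=\sum_{s<t}c_sm_s,\qquad m_s\in[2/3,2].$$

Put $\bar c=(2\cos\theta_t-1)/8$. Since $|c_s-\bar c|\le(\varrho_s+\theta_t-\theta_s)/4$, replacing every $c_s$ by $\bar c$ changes the sum by at most $t/100$. As $1/15-1/100>1/20$,

$$\cos\theta_t\le0.1\ \Rightarrow\ g_t\le \exp(-t/20),\qquad \cos\theta_t\ge0.9\ \Rightarrow\ 1-g_t\le \exp(-t/20).$$

The same implications hold for $h$ with $-\cos\theta_t$.

Let $t_i$ be the first time with $\theta_t\ge(i+3)\pi/2$. It can be computed from the signs of the rational coordinates of $\zeta_t$. The overshoot at $t_i$ is at most $u_{t_i-1}/100$. All claims now follow from these implications and (9). ∎

### C.3 One machine step

Let $\chi(b)=3b^2-2b^3$ and $\tau(y)=4y(1-y)$ act on the non-output coordinates. Drive two copies $x,y$ of the code, and approximate flags $b$, by

$$x'=(1-g)x+gy,\qquad b'=(1-g)\chi(b)+g\,\tau(y),\qquad y'=(1-h)y+h\,U(x,b).\tag{10}$$

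Let $\mathcal D$ be the box in which the two output coordinates lie in $[0,4]$ and all other coordinates of $(x,b,y)$ lie in $[0,1]$. Write $\hat y_k=y_{t_{4k}}$.

**Lemma C.3.** *There is $k_*\ge4$, depending only on the machine, such that the following holds for $k\ge k_*$. Let $\bar y$ code a configuration reached by the machine, with flags $\beta$. Suppose that $(x,b,y)\in\mathcal D$ at time $t_{4k}$ and that $\hat y_k$ is within $1/200$ of $\bar y$. Then the state stays in $\mathcal D$ through time $t_{4k+4}$. Up to an error of at most $100^{-k}$ in each coordinate,*

$$(x,b,y)_{t_{4k+4}}=\big(\hat y_k,\ \beta,\ U(\hat y_k,\beta)\big),\qquad y_t\le\max(\hat y_k,\hat y_{k+1})\quad(t_{4k}\le t\le t_{4k+4}).$$

*Proof.* Put $\eta=\sum_{t\ge t_{4k}}\exp(-t/20)$. Constants in $O(\eta)$ depend only on the machine. Since $t_{4k}\ge16^k$, each of the finitely many $O(\eta)$ bounds below is at most $100^{-k}$ once $k_*$ is large.

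*Step 1: Copying.* On $[t_{4k},2t_{4k+2}]$, the values of $h$ sum to at most $\eta$. While the state remains in $\mathcal D$, the vector $y_t$ is thus nonnegative and within $O(\eta)$ of $\hat y_k$, hence within $1/100$ of $\bar y$. The updates of $x$ and $b$ are convex combinations, and $\chi,\tau$ preserve $[0,1]$. By induction, the state remains in $\mathcal D$ on this interval. The update at $t_{4k+1}$ has $g\ge1-\eta$ and brings $x$ within $O(\eta)$ of $\hat y_k$. By convexity it stays there for the rest of the interval.

*Step 2: Rounding.* On the same interval, $\tau(y_t)$ is within $4(1/16+1/100)=0.29$ of $\beta$. The update at $t_{4k+1}$ therefore brings $b$ within $0.3$ of $\beta$. Inside this neighborhood, $\chi$ multiplies the distance to $\beta$ by at most $3/4$, so $b$ stays in it. From $t_{4k+2}$ on, as long as the state is in $\mathcal D$ and $t\le t_{4k+4}$,

$$\|b_{t+1}-\beta\|_\infty\le\tfrac34\|b_t-\beta\|_\infty+g_t .$$

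From time $2t_{4k+2}$ on, this distance is at most $(3/4)^{t_{4k+2}}+\eta\le2\eta$.

*Step 3: Executing.* On $[2t_{4k+2},t_{4k+4}]$, the values of $g$ sum to at most $\eta$. While the state remains in $\mathcal D$, we have $x_t=\hat y_k+O(\eta)$ and $b_t=\beta+O(\eta)$. Hence $U(x_t,b_t)=U(\hat y_k,\beta)+O(\eta)$. These targets are nonnegative and within $8/200+O(\eta)$ of the next exact code. Each $y_t$ is a convex combination of them and of $y_{2t_{4k+2}}=\hat y_k+O(\eta)$, so the state remains in $\mathcal D$.

The update at $t_{4k+3}$ has $h\ge1-\eta$. From then on, $y_t=U(\hat y_k,\beta)+O(\eta)$. The same convex combination gives the upper bound on $y_t$. ∎

### C.4 Accumulated error and recurrence

*Proof of Proposition C.1.* Choose $k_0\ge\max(k_*,\langle e,1\rangle)$ with $2\cdot100^{-k_0}\le\varsigma$. Number the machine's configurations from $k_0$, with codes $\bar y_k$ and flags $\beta_k$. Every counter at step $k$ is then at most $k$. Start (10) at clock time $t_{4k_0}$ from $x=y=\bar y_{k_0}$ and $b=\beta_{k_0}$. This state, including the clock, is rational and computable.

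*Tracking.* We show inductively that $\hat y_k$ is within $1/200$ of $\bar y_k$. For one coordinate $i$, let $\Delta_k$ be its absolute error. Lemma C.3 gives

$$\Delta_{k_0}=0,\qquad \Delta_{k+1}\le D_i(\beta_k)\Delta_k+100^{-k}.\tag{11}$$

For a control coordinate, or a counter that is zero at step $k$, this gives $\Delta_{k+1}\le100^{-k}$. For any counter with values $c_k$, we have $D_i(\beta_k)\le8^{c_k-c_{k+1}}$. Therefore

$$8^{c_k}\Delta_k\le\sum_{l\ge4}8^{l+1}100^{-l}<1/200.\tag{12}$$

Let $k_j\ge j+3$ be the first step of round $j$. The output multiplier is zero at that step. During the rest of the round it is at most one, except for a single multiplier of two. The output error thus satisfies

$$\Delta_k\le3\cdot100^{-k_j}\qquad(k_j<k\le k_{j+1}).\tag{13}$$

These bounds close the induction. In particular, the state stays in $\mathcal D$ forever.

*No overshoot.* For $k_j<k\le k_{j+1}$, the exact output is at most $W-2^{-j}$. By (13), the output coordinate of $\hat y_k$ plus $100^{-(k-1)}$ is at most

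$$W-2^{-j}+4\cdot100^{-k_j}\le W.$$

At $k=k_0$ the output is zero. Lemma C.3 therefore bounds the output coordinate of $y_t$ by $W$ at all times. The output coordinate of $x_t$ is a convex combination of earlier values of that coordinate, so it obeys the same bound. Let $w$ be the pair of output coordinates.

*Recurrence.* Take $k=k_{j+1}-1$, consider time $t_{4k+4}$, and let $j\to\infty$. At steps $k-1$, $k$ and $k+1$, the control states are fixed, the first counter tends to infinity, and the other counters are zero. By (11)–(13), all errors at steps $k$ and $k+1$ tend to zero. Lemmas C.2 and C.3 show that $w\to(W,W)$. They also show that the remaining coordinates converge to a rational point $z_*$ that does not depend on $e$. At this point $u=g=h=0$, $\zeta=-\mathrm i$, and $b$ is Boolean.

The non-output coordinates evolve autonomously, and $z_*$ is a fixed point of their update. Let $z$ be their displacement from $z_*$, and restart time at zero. This defines $F$ with $F(0)=0$. The increment of $w$ is affine in $w$, with coefficients that are multiples of $g$ or $h$. Thus $F_1(0)=0$ and $F_0(0)=0$. Parts 1 and 2 follow.

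*Alarm.* List the alarm coordinate of $y$ first. It is zero at $z_*$. If $\omega_e=0$, its exact value is always zero, so (11) and Lemma C.3 bound it by $2\cdot100^{-k_0}\le\varsigma$. If $\omega_e>0$, it is at least $1/2-1/200$ at some time $t_{4k}$. ∎

## D Degree Reduction and Norm Compensation

### D.1 A quadratic lift

Let $m\ge2$ be an even bound on the degrees of $F,F_1,F_0$, and put $\mu_j(z)=(z,z^{\otimes2},\dots,z^{\otimes j})$. The three maps vanish at zero, so each is a rational linear function of $\mu_m(z)$. Call these linear functions $L,L_1,L_0$.

Let $\xi=(\xi^1,\dots,\xi^m)$, where $\xi^j$ has the shape of $\mu_j$. Define a quadratic map $G$ with $G(0)=0$ as follows. Its first block is $L(\xi^m)$. For $j<m$, its block $j+1$ consists of $\xi^j$ followed by the tensor product of the first and last components of $\xi^j$. Iterate

$$\xi_{s+1}=G(\xi_s),\qquad \widetilde w_{s+1}=\widetilde w_s+L_1(\xi_s^m)\widetilde w_s+L_0(\xi_s^m)$$

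from $\xi_0=(z_0,0,\dots,0)$ and $\widetilde w_0=0$. At time $s=mt+j-1$ with $1\le j\le m$, block $j$ equals $\mu_j(z_t)$, the other blocks vanish, and $\widetilde w_s=w_t$.

There are therefore constants $\Xi,\Gamma\ge1$, independent of $e$ and $\varsigma$, such that $\|\xi_s\|\le\Xi$ and $\|\xi_{s+1}\|\le\Gamma\|\xi_s\|$. Choose positive rationals $\delta\le\Xi^{-2}$ and $\alpha\le\sqrt\delta/\Gamma$. Add the coordinate $\psi_0=0$, $\psi_{s+1}=1-\delta\|\xi_s\|^2\in[0,1]$, and set

$$v_s=(1,\ \alpha\xi_s,\ \widetilde w_s,\ \psi_s).\tag{14}$$

The update of $v_s$ is a rational polynomial map of degree at most two. Using the constant first coordinate, homogenize it to degree $N-1$. This gives a rational multilinear $\mathcal B$, independent of $e$, with $v_{s+1}=\mathcal B(v_s,\dots,v_s)$.

### D.2 Proof of Theorem 4.2

Take $\varsigma=1$. Let $\mathcal C_\star$ be the core that Lemma B.1 assigns to $\mathcal B$, and let $\mathbf V_e$ project onto $\iota_0v_0$. Put $R=2+2W^2\in[10,20]$. We have $\|v_0\|^2\le2$, so $\gamma_0=\|v_0\|^2/q\le R$. Moreover,

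$$\alpha^2\|\xi_{s+1}\|^2+\psi_{s+1}^2\le\delta\|\xi_s\|^2+\psi_{s+1}=1 .$$

Together with $\widetilde w_s\in[0,W]^2$, this gives $1\le\|v_s\|^2\le R$ for all $s$.

The point $v_*=(1,0,(W,W),1)$ is fixed by the update and has squared norm $R$. Along the subsequence in Proposition C.1, $v_{mt+1}\to v_*$. By continuity, the orbit spends arbitrarily long runs in every neighborhood of $v_*$. Lemma B.2 gives (7).

The right side of (7) is a strictly increasing computable function of $\omega_e$ with a computable inverse. It therefore takes every left-c.e. value in $[\kappa_N10^{N-2},\kappa_N20^{N-2}]$. Multiplying the core by a positive rational $c$ divides its threshold by $c^2$. Every positive left-c.e. real can be moved into this interval by a rational square, so all of them occur. Proposition 4.1 gives the converse. ∎

### D.3 Proof of Theorem 4.3

Choose an integer $M$ with $189/M^2\le\varepsilon$, and a rational $\varsigma>0$ with $M^2\varsigma^2\le\varepsilon$. In (14), scale the alarm coordinate of the first block by $M$ in place of $\alpha$, and call its value $a_s\in[0,M]$. This rational change of coordinates gives a new map $\mathcal B$ and a new core, with $1\le\|v_s\|^2\le a_s^2+20$.

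Take $\gamma_0=\|v_0\|^2$ and $\lambda=(M^2+21)^{N-1}$. Induction in (1) gives $1\le\gamma_s\le\|v_s\|^2+1\le a_s^2+21$. Let $p$ be the rescaled coordinate in half $0$. Since $a_s$ vanishes unless $m$ divides $s$, and $m$ is even, we have $\mathbf Q_n^s[p,p]=a_s^2/\gamma_s$ for all $s$.

If $\omega_e>0$, then some $a_s\ge M/3$, and $1-\mathbf Q_n^s[p,p]\le189/M^2\le\varepsilon$. If $\omega_e=0$, then $\mathbf Q_n^s[p,p]\le M^2\varsigma^2\le\varepsilon$ for all $s$. Part 1 of Proposition 4.1 turns these bounds into the two claims. Deciding whether $\omega_e>0$ would solve the halting problem. ∎

## E Robust Simulation of Monotone Circuits

Iterated monotone circuits are a standard source of PSPACE-hardness for network dynamics; see Goles et al. (2016). Here we must also control the backward couplings created by a symmetric core.

### E.1 Circuits and their cores

A *ring circuit* has layers of wires indexed modulo a positive multiple of five. Each wire is an output of exactly one gate, whose inputs are distinct wires of the preceding layer. Each wire feeds at most one gate. The gates are COPY, SPLIT, AND and OR. Gates other than COPY occur only between layers $5j+3$ and $5j+4$. An assignment to layer $0$ moves forward by one layer per time step.

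It is PSPACE-hard to decide whether this assignment eventually becomes zero. To see this, take a deterministic polynomial-space machine whose halting configurations are stationary. Represent each configuration bit by itself and its negation. One machine step is then a polynomial-size monotone circuit without constants. Take the AND of every output with a wire stating that the current configuration is not accepting. The iteration reaches zero if the machine accepts, and otherwise always holds a valid, nonzero representation. Inserting SPLIT and COPY gates gives the required layering.

Give each wire $r$ three channels $r_i$, $i\in\mathbb Z/3\mathbb Z$, and associate the following multisets, called *triples*, with the gates.

| Gate | Triples, for each $i$ |
|---|---|
| COPY $r\to p$ | $\{p_i,r_i,r_i\}$ |
| SPLIT $r\to p,p'$ | $\{p_i,r_i,r_i\}$, $\{p'_i,r_{i+1},r_{i+2}\}$ |
| OR $r,s\to p$ | $\{p_i,r_i,r_i\}$, $\{p_i,s_i,s_i\}$ |
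| AND $r,s\to p$ | $\{p_i,r_i,s_i\}$ |

Set $\mathcal C_{abc}=1$ when $\{a,b,c\}$ is a triple, and zero otherwise. Let $P\ge15$ be the number of channels. Each ordered pair $(b,c)$ is completed by at most one $a$, and each $a$ by at most eight ordered pairs. Consequently, $\mathcal K_n$ maps diagonal tuples to diagonal matrices, and $\|\mathbf C_{(n)}\|_{\rm op}^2\le8$.

Let $S_t$ be the set of channels whose wires carry $1$ at time $t$. Call these channels *active*, and let $\Pi_t$ be their coordinate projector. They all lie in layer $t$. A channel $a$ belongs to $S_{t+1}$ exactly when some triple $\{a,b,c\}$ has $b,c\in S_t$.

### E.2 Error correction

Put $L=8\sqrt\Lambda$, $\epsilon=(LP)^{-10}$ and $\eta=\epsilon^4$. An *$\eta$-orbit* is a finite or infinite sequence in $\mathcal Q$ with $\|\mathbf Q_n^0-\Pi_0\|_{\rm op}\le\eta$ and $\|\mathbf Q^{t+1}-\Phi_\lambda(\mathbf Q^t)\|\le\eta$.

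**Lemma E.1.** *For $8\le\lambda\le\Lambda$, every $\eta$-orbit satisfies*

$$\mathbf Q_n^t[a,a]\le(4L^2\epsilon)^2\quad(a\notin S_t),\qquad \Pi_t\mathbf Q_n^t\Pi_t\succeq\tfrac12\Pi_t .$$

*Proof. Step 1: Inactive channels.* Put $\sigma_t(a)=\max_n\mathbf Q_n^t[a,a]^{1/2}\le1$ and $\delta_t=\max_{a\notin S_t}\sigma_t(a)$. From $\varphi(\mathbf K)\preceq\mathbf K$ and $|\mathbf Q_n^t[b,b']|\le\sigma_t(b)\sigma_t(b')$, we get

$$\sigma_{t+1}(a)\le L\max_{\text{triples }\{a,b,c\}}\sigma_t(b)\sigma_t(c)+\epsilon^2.\tag{15}$$

If $a\notin S_{t+1}$, at most one of $b,c$ is active. Hence $\delta_{t+1}\le L\delta_t+\epsilon^2$.

Suppose that five divides $t$ and $\delta_t\le\epsilon$, as holds at $t=0$. Then $\delta_s\le4L^2\epsilon$ for $s=t,t+1,t+2$. At these three times, a triple with $b,c$ both inactive contributes at most $\epsilon_1=17L^5\epsilon^2$ to (15), including the additive term.

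Define the *offset* of a channel at time $s$ to be its layer minus $s$. For the same three times, all gates adjacent to layer $s$ are COPY gates. If exactly one of $b,c$ is active, then $b\ne c$, so the triple is $\{p_i,r_i,r_i\}$ with $a=r_i$ and $\{b,c\}=\{p_i,r_i\}$. There are two possibilities.

- If $r_i$ is active, the inactive factor has offset $+1$ at time $s$, and $a$ has offset $-1$ at time $s+1$.
- If $p_i$ is active, the inactive factor has offset $-1$ at time $s$, and $a$ has offset $-2$ at time $s+1$.

These three offsets are distinct modulo the number of layers. At times $t+1,t+2,t+3$, inactive channels with offsets other than $-1,-2$ therefore have $\sigma\le\epsilon_1$. At times $t+2,t+3$, those with offset $-1$ have $\sigma\le2L\epsilon_1$. At time $t+3$, those with offset $-2$ have $\sigma\le(2L)^2\epsilon_1$. Thus

$$\max(\delta_{t+3},\delta_{t+4},\delta_{t+5})\le(2L)^4\epsilon_1=272L^9\epsilon^2\le\epsilon .$$

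Induction gives $\delta_t\le4L^2\epsilon$ for all $t$.

*Step 2: Active channels.* The second claim holds at $t=0$. Assume it at time $t$, and put $\widetilde{\mathbf Q}_n=\Pi_t\mathbf Q_n^t\Pi_t$. Monotonicity and preservation of diagonality give $\mathcal K_n(\widetilde{\mathbf Q})\succeq(\lambda/4)\Pi_{t+1}\succeq2\Pi_{t+1}$. Hence $\Phi_\lambda(\widetilde{\mathbf Q})_n\succeq\frac23\Pi_{t+1}$.

Every entry of $\mathbf Q_n^t-\widetilde{\mathbf Q}_n$ is at most $\delta_t$ in absolute value. The resolvent identity shows that $\varphi$ is $1$-Lipschitz in operator norm on positive-semidefinite matrices. Therefore

$$\|\mathbf Q^{t+1}-\Phi_\lambda(\widetilde{\mathbf Q})\|\le16\Lambda P\delta_t+\eta\le L^4P\epsilon+\eta\le1/6,$$

which gives the claim at time $t+1$. ∎

### E.3 Proof of Theorem 4.4

**Perturbed instances.** Take $\mathbf Q_n^0=\Pi_0$. Changing the core by $\varrho\le1$ in Frobenius norm changes $\Phi_\lambda$ by at most $7\Lambda\varrho$ on $\mathcal Q$ for $\lambda\le\Lambda$. If $\varrho=(\Lambda P)^{-62}$, this is at most $\eta$. The SE of every instance in the stated neighborhood is therefore an $\eta$-orbit.

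If $S_t$ is never empty, Lemma E.1 gives $\|\mathbf Q^t\|\ge1/2$ at $\lambda=8$, so $\lambda_c\le8$. If some $S_t$ is empty, then at $\lambda=\Lambda$ we have $\|\mathbf Q^t\|\le16PL^4\epsilon^2$. Since $\|\mathcal C'\|_F^2\le16P$, inequality (6) fails, and $\lambda_c>\Lambda$.

**Isotropic initialization.** Keep $P$ and $\eta$ as defined for the circuit. Put $q=\eta/\Lambda^4$ and $J=1/(\eta q^2)$, an integer bounded by a polynomial in $P$. For each $a\in S_0$, add $J$ new channels $d$ and the triples $\{a,d,d\}$. Start from $q\,\mathrm{Id}$. Each pair still has at most one completion, so the overlaps stay diagonal and are equal across modes. Write $q_t(\cdot)$ for their diagonal.

At time $1$, each channel in $S_0$ has overlap at least $\varphi(8/\eta)\ge1-\eta$. Every other circuit channel has overlap at most $8\Lambda q^2\le\eta$. A new channel $d$ attached to $a$ satisfies

$$q_1(d)\le2\Lambda q^2,\qquad q_{t+1}(d)\le2\Lambda q_t(a)\,q_t(d).$$

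We claim that the circuit channels form an $\eta$-orbit from time $1$ on. As long as they do, Lemma E.1 bounds the multiplier $2\Lambda q_t(a)$ by $1/(2\Lambda)$ when $a$ is inactive. The multiplier is at most $2\Lambda$ when $a$ is active, which happens at most once in five steps. Hence $q_t(d)\le4\Lambda^2q^2$. The new channels then add at most

$$\Lambda J(4\Lambda^2q^2)^2=16\eta/\Lambda^3\le\eta$$

to any diagonal entry of the circuit's covariance map. This proves the claim by induction, and it also gives $q_t(d)\to0$.

If the assignment never becomes zero, Lemma E.1 gives $\lambda_c\le8$. Otherwise take $\lambda=\Lambda$. The largest circuit overlap $m_t$ eventually satisfies $m_t\le(2\Lambda)^{-2}$, and then $m_{t+1}\le8\Lambda m_t^2+o(1)\le m_t/2+o(1)$. Thus SE collapses and $\lambda_c>\Lambda$. ∎

## F Specializations and the Two-Channel Example

### F.1 Proof of Proposition 5.2

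**Order two.** The core is a matrix $\mathbf C$, and (5) splits into two chains that alternate between the modes. Write the initial overlap of one chain as $Y_0Y_0^\top$. Obtain $Y_{t+1}$ from $Y_t$ by applying $\sqrt\lambda\,\mathbf C^\top$ or $\sqrt\lambda\,\mathbf C$, according to the mode. By the Woodbury identity, the overlap at time $t$ is

$$Y_t\Big(\mathrm{Id}+\sum_{s=1}^tY_s^\top Y_s\Big)^{-1}Y_t^\top .$$

Its norm lies between $\|Y_t\|_{\rm op}^2/(1+\sum_{s=1}^t\|Y_s\|_{\rm op}^2)$ and $\|Y_t\|_{\rm op}^2$. Unless $Y_1=0$, the singular value decomposition gives $\|Y_t\|_{\rm op}^2\asymp(\lambda\sigma^2)^t$ for a singular value $\sigma>0$ of $\mathbf C$ that does not depend on $\lambda$. The chain's threshold is then the algebraic number $\sigma^{-2}$. The instance has the smaller of the two thresholds.

**Planted initialization.** From $\mathbf Q_n^0=\mathrm{Id}$, SE decreases to the greatest fixed point in $\mathcal Q$. It avoids collapse exactly when a nonzero fixed point exists. By the Tarski–Seidenberg theorem, this condition on $\lambda$ is semialgebraic over $\mathbb Q$. Its endpoint is algebraic.

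**Diagonal core.** We may assume $N\ge3$. The channels decouple into recursions $q_n^{t+1}=\varphi(\lambda\prod_{m\ne n}q_m^t)$, so it suffices to treat one channel. By Proposition 4.1, we only need to certify every rational $\lambda>\lambda_c$.

Take a rational $\lambda'\in(\lambda_c,\lambda)$ and let $q^t$ be the orbit at $\lambda'$. We have $\max_nq_n^{t+2}\le(\lambda')^2\min_nq_n^t$. By (6), all coordinates of this orbit are bounded away from zero. Hence $\Phi_\lambda(q^t)\ge q^{t+1}+\delta\mathbf 1$ for some $\delta>0$ and all $t$. By compactness, there are $s<t$ with $\|q^s-q^t\|_\infty\le\delta$. Monotonicity gives

$$\Phi_\lambda^{t-s}(q^s)\ge q^s\ne0.$$

Conversely, this relation for any $\lambda'<\lambda$ and $s<t$ prevents collapse at $\lambda$, since the orbit at $\lambda$ dominates $q^s$ at time $s$. The relation is checkable in rational arithmetic, and a search over $(\lambda',s,t)$ finds it. ∎

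### F.2 Proof of Proposition 6.1

The contraction in mode $1$ is $L_1^\top\big(\overline{L_2v_2\cdot L_3v_3}\big)$, and similarly in the other modes. On unit vectors, these contractions have norm at least some $\mu>0$. Let $\mathcal X$ consist of the tuples $(q_nv_nv_n^\top)_n$ with $q_n\in[1/2,1]$ and $\|v_n\|=1$. For $\lambda\ge4/\mu^2$, the map $\Phi_\lambda$ sends $\mathcal X$ into itself.

Put $\theta_n=\arg(L_nv_n)\in\mathbb R/\pi\mathbb Z$ and $\vartheta=\theta_1+\theta_2+\theta_3$. The new $\theta_1$ is the angle obtained by applying $L_1L_1^\top$ to the direction $-\theta_2-\theta_3$. A positive-definite matrix turns a direction through an angle in $(-\pi/2,\pi/2)$ that depends continuously on the direction. Summing over the modes gives $\vartheta\circ\Phi_\lambda=-2\vartheta+g$ for a continuous $g:\mathcal X\to\mathbb R$.

Following the classical semiconjugacy construction (Franks, 1970), define

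$$H=\vartheta+\sum_{t\ge0}(-2)^{-t-1}\,g\circ\Phi_\lambda^t .$$

The series converges uniformly, and substitution gives $H\circ\Phi_\lambda=-2H$. On a circle in $\mathcal X$ along which only $\theta_1$ varies, $H$ differs from $\vartheta$ by a continuous real function. It has degree one there and is surjective. The circle map $\theta\mapsto-2\theta$ has entropy $\log2$, and passing to a factor cannot increase entropy. ∎
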